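\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}

\title{A Short Proof of the TreeUCB Regret Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TreeUCB plays an upper confidence bound strategy on the leaves of a decision tree that it refines as rewards arrive. The main theorem of Wang, Ye, Geng and Rudin states that its average regret tends to zero almost surely. We give a short proof from averaging, one tail bound and the pigeonhole principle. The proof sums no confidence widths and works for every positive exploration constant. The published statement needs two qualifications: the leaves must shrink uniformly, and they cannot be arbitrary sets. We show that it is false if either is dropped. Our condition on the shape of the leaves holds for axis-parallel regression trees on a box, whatever the splitting criterion, and for prunings of a fixed tree in any compact metric space.
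\end{abstract}

\section{Introduction}

In a stochastic Lipschitz bandit problem, an agent repeatedly chooses an arm from a metric space and receives a noisy reward whose mean is a Lipschitz function of the arm. Nearby arms have similar means, so it is natural to group them into regions and run an upper confidence bound (UCB) strategy \cite{auer} on the regions. The Zooming algorithm \cite{zoom}, HOO \cite{hoo} and adaptive-treed bandits \cite{bull} each do this with a prescribed refinement rule. TreeUCB, due to Wang, Ye, Geng and Rudin \cite{wygr}, lets a tree learner choose the regions. Theorem~1 of \cite{wygr} asserts that the regret is almost surely sublinear if the partitions are nested, have few regions, become fine, and are determined by the data.

This paper proves that theorem in three steps.
\begin{itemize}
\item However a small region around the best arm is subdivided, one of its pieces has an average reward at least that of the whole. So the largest index is eventually at least the optimal payoff, up to a vanishing error.
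\item The index of a leaf with many samples is close to the payoff of every arm in it.
\item There are few leaves, so nearly every round is played in a leaf with many samples.
\end{itemize}

We do not prove the theorem under its most permissive reading, because under that reading it is false. Regret can be linear if the diameters vanish only pointwise, or if the learner may cut out arbitrary sets (Section~\ref{sec:counter}). We therefore read the diameter hypothesis uniformly, in line with the diameter cap proposed in \cite{wygr}. We also state a condition on the leaves and verify it for the usual kinds of tree. Remark~\ref{rem:literal} shows that our argument loses no case in which the estimates used in \cite{wygr} are valid.

\medskip\noindent
\textbf{Relation to prior work:}
The proof in \cite{wygr}, the only earlier one we know of, bounds the regret of each round by a confidence width. It then sums the widths by Cauchy--Schwarz and a ``point scattering'' inequality, derived from the entropy of an auxiliary Gaussian process. That paper also gives two elementary variants of the inequality, using harmonic sums with AM--GM and power sums with H\"older's inequality, and these shorten its argument. We need none of the three inequalities, and we do not need the index to be a valid confidence bound. We keep one observation from the proofs of the variants, in Lemma~\ref{lem:count}.

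Our tools have precedents. Counting the rounds in which an arm is undersampled is part of the analysis of UCB1 \cite{auer}. For finitely many arms, pathwise analyses of UCB by the strong law appear in \cite{cowan,fan}, and small exploration constants are known to give sublinear expected regret \cite{salomon}. The averaging step is what carries the strong law argument over to a changing partition. Our condition on the leaves is a form of stochastic sequential covering \cite{wu}. To verify it for boxes we approximate leaves by grid boxes, as Wager and Walther \cite{wager} do for independent samples, and we list the exceptional rounds explicitly, as in \cite{bendavid}.

\medskip
The contributions are as follows. \textbf{1)} A short proof of the TreeUCB theorem, which also removes the need to tune the algorithm to the noise level or the Lipschitz constant. \textbf{2)} Two counterexamples that show why the statement has to be qualified.

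\section{Main results}

\subsection{TreeUCB and its regret}\label{sec:main}

Let $\cA$ be a compact metric space, and let $f:\cA\to[0,1]$ be $L$-Lipschitz with maximizer $a^*$. In round $t$ the agent plays $a_t$ and observes $y_t=f(a_t)+\epsilon_t$. Let $\cF_t$ be generated by $a_1,y_1,\dots,a_{t-1},y_{t-1},a_t$. The noise satisfies $\mathbb{E}[\epsilon_t\mid\cF_t]=0$ and $|\epsilon_t|\le\sigma$ for a constant $\sigma>0$. The regret is
\[
R_T=\sum_{t=1}^T\bigl(f(a^*)-f(a_t)\bigr).
\]

After round $t$, a tree fitting rule outputs a finite measurable partition $\cP_t$ of $\cA$, with $\cP_0=\{\cA\}$. Its elements are called \emph{leaves}. We write $D(P)$ for the diameter of a set $P$.

\begin{definition}[TreeUCB \cite{wygr}]
Let $p_t(a)$ be the leaf of $\cP_t$ containing $a$. Let $n_t(a)$ be the number of rounds $i\le t$ with $a_i\in p_t(a)$. Let $m_t(a)$ be the mean reward of those rounds, or $1$ if there are none. Given parameters $C$ and $M$, the index in round $t$ is
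\begin{equation}\label{eq:index}
U_t(a)=m_{t-1}(a)+C\sqrt{\frac{4\log t}{\max(1,n_{t-1}(a))}}+M\,D(p_{t-1}(a)).
\end{equation}
TreeUCB selects a leaf $Q_t\in\cP_{t-1}$ of largest index and draws $a_t$ uniformly from it.
\end{definition}

In \cite{wygr} the last term of \eqref{eq:index} is printed with $p_t$. We use the partition available when $a_t$ is chosen; the proof is the same either way. This subsection does not use the uniformity of the draw.

A leaf is chosen after its rewards have been seen. The next definition limits how much use the rule can make of that hindsight.

\begin{definition}[Tame leaves]\label{def:tame}
A \emph{selector} is a sequence $w=(w_i)_{i\ge1}$ of $\{0,1\}$-valued random variables in which each $w_i$ is $\cF_i$-measurable. Given $\gamma<1$, the leaves are \emph{tame} if there are lists $\cW_t$ of selectors, fixed in advance and with $\log|\cW_t|=o(t^{1-\gamma})$, such that the following holds almost surely for all large $t$: for each $P\in\cP_t$, some $w\in\cW_t$ satisfies $w_i=\ind[a_i\in P]$ for all $i\le t$.
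\end{definition}

\begin{theorem}\label{thm:main}
Run TreeUCB with any $C>0$ and $M\ge0$. Suppose that
\begin{enumerate}
\item[(1)] $\cP_{t+1}$ refines $\cP_t$ for every $t$;
\item[(2)] $|\cP_t|=o(t^\gamma)$ for a constant $\gamma<1$;
\item[(3)] $\delta_t:=\sup_{a\in\cA}D(p_t(a))\to0$;
\item[(4)] $\cP_t$ is a function of the first $t$ observations, and the leaves are tame.
\end{enumerate}
Then $R_T/T\to0$ with probability $1$.
\end{theorem}

These are the four hypotheses of \cite{wygr}, with the supremum in item 3 and tameness in item 4 as the two qualifications. Tameness is automatic for axis-parallel regression trees on a box and for the other trees in Section~\ref{sec:use}.

We use one standard tail bound. For a selector $w$, put $N_t=\sum_{i\le t}w_i$ and $S_t=\sum_{i\le t}w_i\epsilon_i$. Then for all $\eta,n>0$,
\begin{equation}\label{eq:tail}
\mathbb{P}\bigl(\text{for some $t$, } N_t\ge n\text{ and }|S_t|>\eta N_t\bigr)\le2e^{-\eta^2n/(2\sigma^2)}.
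\end{equation}
Indeed, Hoeffding's lemma gives $\mathbb{E}[e^{\lambda\epsilon_i}\mid\cF_i]\le e^{\lambda^2\sigma^2/2}$, so $\exp(\lambda S_t-\lambda^2\sigma^2N_t/2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $x$ with probability at most $1/x$. Take $\lambda=\pm\eta/\sigma^2$ and $x=e^{\eta^2n/(2\sigma^2)}$. Letting $n\to\infty$ in \eqref{eq:tail} gives the \emph{strong law}: almost surely, if $N_t\to\infty$ then $S_t/N_t\to0$.

Call round $t$ \emph{crowded} if $n_{t-1}(a_t)\ge t^{1-\gamma}$. Two claims show that crowded rounds have vanishing regret, and a lemma counts the other rounds.

\begin{claim}\label{claim:lower}
Almost surely, $\liminf_{t\to\infty}U_t(a_t)\ge f(a^*)$.
\end{claim}

\begin{proof}
Fix $s$ and let $P=p_s(a^*)$. For $t>s$, the set $P$ is a union of leaves of $\cP_{t-1}$.

If $P$ is played finitely often, then $n_{t-1}(a^*)$ is bounded, so $U_t(a_t)\ge U_t(a^*)\to\infty$. Otherwise, apply the strong law to the selector $w_i=\ind[i>s,\ a_i\in P]$. It shows that the mean of all rewards observed in $P$ has lower limit at least $f(a^*)-L\,D(P)$. Some leaf inside $P$ has a mean at least that of $P$, and the index of a leaf is at least its mean.

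In both cases $\liminf_tU_t(a_t)\ge f(a^*)-L\,D(p_s(a^*))$. Let $s\to\infty$.
\end{proof}

\begin{claim}\label{claim:upper}
Almost surely, $U_t(a_t)\le f(a_t)+o(1)$ along the crowded rounds.
\end{claim}

\begin{proof}
Fix $\eta>0$ and apply \eqref{eq:tail}, with $n=t^{1-\gamma}$, to every selector in $\cW_{t-1}$. The total probability is at most $2|\cW_{t-1}|\exp(-\eta^2t^{1-\gamma}/(2\sigma^2))$, which is summable in $t$. By Borel--Cantelli and tameness, in all late crowded rounds the earlier samples in $Q_t$ have mean noise at most $\eta$. Their payoffs are within $L\delta_{t-1}$ of $f(a_t)$. Hence
\[
U_t(a_t)\le f(a_t)+\eta+(L+M)\delta_{t-1}+C\sqrt{4t^{\gamma-1}\log t}=f(a_t)+\eta+o(1).
\]
Let $\eta\to0$ along a sequence.
\end{proof}

\begin{lemma}\label{lem:count}
For nested partitions, at most $\lceil T^{1-\gamma}\rceil\,|\cP_T|$ of the first $T$ rounds are not crowded.
\end{lemma}

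\begin{proof}
Fix $P\in\cP_T$. If $t\le T$ is the $k$-th round with $a_t\in P$, then $P\subseteq Q_t$, so $n_{t-1}(a_t)\ge k-1$. That round is therefore crowded once $k>\lceil T^{1-\gamma}\rceil$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

By Claims~\ref{claim:lower} and~\ref{claim:upper}, almost surely
\[
f(a^*)-o(1)\le U_t(a_t)\le f(a_t)+o(1)
\]
along the crowded rounds, so these contribute $o(T)$ to $R_T$. By Lemma~\ref{lem:count} and item 2 there are $o(T)$ other rounds, and each contributes at most $1$. \qed

\begin{remark}\label{rem:literal}
Claim~\ref{claim:lower} and Lemma~\ref{lem:count} use neither tameness nor the uniformity in item 3. Let $e_t$ be the mean noise of the earlier samples in $Q_t$. Under the unqualified hypotheses of \cite{wygr}, the same proof gives, almost surely,
\begin{equation}\label{eq:literal}
R_T\le(L+M)\sum_{t\le T}D(Q_t)+\sum_{\substack{t\le T\\ t\text{ crowded}}}e_t+o(T).
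\end{equation}
The proof in \cite{wygr} relies on two estimates. One is that the first sum is $o(T)$. The other is that $m_{t-1}(a_t)-f(a_t)$ is at most $L\,D(Q_t)$ plus the square-root term of \eqref{eq:index}, except with probability $t^{-4}$. By Borel--Cantelli, the latter gives $e_t\le2L\,D(Q_t)+o(1)$ along the crowded rounds. So whenever those estimates hold, \eqref{eq:literal} gives $R_T=o(T)$, whether or not the leaves are tame.
\end{remark}

\subsection{The contextual algorithm}

The argument extends to the contextual version of TreeUCB. Here a context $z_t$ is revealed before round $t$ and is included in $\cF_t$. The payoff and the partitions are defined on a compact metric space $\mathcal{Z}\times\cA$, and $a_t$ maximizes $U_t(z_t,\cdot)$. The regret is $R_T^c=\sum_{t\le T}(f(z_t,a_t^*)-f(z_t,a_t))$, where $a_t^*$ maximizes $f(z_t,\cdot)$. The leaf found by averaging may be unavailable in the current context, so we now take $C$ large, as \cite{wygr} does.

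\begin{theorem}
Assume items 1--4 with $(z_i,a_i)$ in place of $a_i$, and with $|\cW_t|=O(t^\kappa)$. If $C\ge\sigma\sqrt{(\kappa+3)/2}$ and $M\ge0$, then $R_T^c/T\to0$ with probability $1$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:tail} to each $w\in\cW_{t-1}$ and each $n\in\{1,\dots,t\}$, with $\eta=C\sqrt{4(\log t)/n}$. The total probability is $O(t^{\kappa+1-2C^2/\sigma^2})=O(t^{-2})$. So almost surely, for large $t$, the square-root term of \eqref{eq:index} is at least the absolute mean noise in every sampled leaf. Unsampled leaves have $m_{t-1}=1$. Therefore
\[
U_t(z_t,a_t)\ge U_t(z_t,a_t^*)\ge f(z_t,a_t^*)-L\delta_{t-1}.
\]
This replaces Claim~\ref{claim:lower}, and the rest of the proof is unchanged.
\end{proof}

\subsection{Use cases: trees with tame leaves}\label{sec:use}

In each case below, the rule may use the observed rewards in any way to choose its splits.

\begin{proposition}\label{prop:tame}
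Let the partitions be nested, with $\cP_t$ a function of the first $t$ observations. The leaves are tame in each of the following cases.
\begin{enumerate}
\item[(a)] The leaves of $\cP_t$ belong to a nonrandom family of $\exp(o(t^{1-\gamma}))$ sets.
\item[(b)] There are nonrandom partitions $\mathcal{H}_0,\mathcal{H}_1,\dots$ such that, for large $t$, every leaf of $\cP_t$ belongs to some $\mathcal{H}_k$ with $k\le t$.
\item[(c)] The space $\cA$ and all leaves are axis-parallel boxes of positive volume in $\mathbb{R}^d$.
\end{enumerate}
\end{proposition}

Given item 2, case (a) includes partitions fixed in advance. It also includes finite arm sets, and leaves of any shape that take $o(t^{1-\gamma})$ bits in a fixed encoding. Case (b) includes every pruning of a fixed tree whose internal nodes have at least two children, since a leaf then has depth less than $|\cP_t|=o(t)$. Case (c) is the usual regression tree, with arbitrary real thresholds. Only (c) uses the uniform draw, so (a) and (b) also apply with contexts.

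\begin{proof}
(a) List the selector $w_s=\ind[a_s\in P]$ for each set $P$ in the family.

(b) List the zero selector and, for $i,k\le t$, the selector
\[
w_s=\ind[s\ge i,\text{ and $a_s$ lies in the same cell of $\mathcal{H}_k$ as $a_i$}].
\]
A sampled leaf is matched by taking $i$ to be its first sample.

(c) Write $\ell_k(P)$ for the $k$-th side length of a box $P$, and $a^k$ for the $k$-th coordinate of $a$. Almost surely, for all large $t$,
\begin{equation}\label{eq:sep}
|a_s^k-a_r^k|>t^{-4}\ell_k(Q_s)\qquad\text{for all $r<s\le t$ and $k\le d$}.
\end{equation}
This follows from Borel--Cantelli. Since $a_s$ is uniform on $Q_s$, each of these at most $dt^2/2$ inequalities fails with probability at most $2t^{-4}$.

For $i\le t$, divide each side of $Q_i$ into $t^8$ equal steps. List the selectors
\[
w_s=\ind[s\in J,\text{ or }(s\ge i\text{ and }a_s\in B)].
\]
Here $B$ is a possibly empty open box with corners on the grid of $Q_i$, specified by their integer grid coordinates, and $J\subseteq\{1,\dots,t\}$ has at most $2d+1$ elements. These are selectors because $Q_i$ is $\cF_i$-measurable, and their number is polynomial in $t$.

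Let $P\in\cP_t$. If $P$ holds at most one sample, it is matched with $B=\emptyset$. Otherwise let $h<i$ be the first two rounds with arms in $P$. By nestedness, $P\subseteq Q_s$ whenever $s\le t$ and $a_s\in P$. So for any two samples $a_r,a_s\in P$ with $r<s\le t$, two applications of \eqref{eq:sep} give
\[
|a_s^k-a_r^k|>t^{-4}\ell_k(P)\ge t^{-4}|a_i^k-a_h^k|>t^{-8}\ell_k(Q_i).
\]
Thus the samples in $P$ are more than one grid step apart in every coordinate. Round the faces of $P$ inward to the grid of $Q_i$ to obtain an open box $B\subseteq P$. The set $P\setminus B$ is covered by $2d$ slabs of width at most one step, so it holds at most $2d$ samples. Let $J$ consist of their rounds and $h$. The resulting selector matches $P$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now show that neither qualification in Theorem~\ref{thm:main} can be dropped. There is one example for each sum in \eqref{eq:literal}. In both, $\gamma=1/2$, the parameters $C>0$ and $M\ge L$ are arbitrary, and $k_t\ge2$ is a nondecreasing integer sequence with $k_t\to\infty$ and $4^{k_t}=O(\log t)$. Dyadic intervals are closed on the left and open on the right, except at $1$.

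\subsection{Diameters that vanish only pointwise}

The proof in \cite{wygr} passes from $D(p_t(a))\to0$ for each fixed $a$ to the same conclusion, on average, for the played arms. This step can fail.

\begin{proposition}
There is a noiseless problem and a nonrandom sequence of axis-parallel trees satisfying items 1, 2 and 4 such that $D(p_t(a))\to0$ for every $a$, but $\liminf_TR_T/T\ge1/2$.
\end{proposition}

\begin{proof}
Take $\cA=[0,1]^2$ with the maximum metric and $f(u,v)=u$, so that $L=1$. Let $\cP_t$ consist of the strip $[\frac12-2^{-k_t},\frac12)\times[0,1]$ and the dyadic squares of side $2^{-k_t}$ outside it. These partitions are nested and have $O(\log t)$ leaves. Every point eventually lies outside the strip, so $D(p_t(a))\to0$.

The strip has mean at least $1/4$ and diameter $1$, so its index is at least $5/4$. A square played in a crowded round has index at most $1+o(1)$. Hence every late crowded round is played in the strip and has regret at least $1/2$. By Lemma~\ref{lem:count}, all but $o(T)$ of the first $T$ rounds are crowded.
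\end{proof}

\subsection{Leaves of arbitrary shape}

The concentration argument in \cite{wygr} treats $\sum_i\epsilon_i\ind[a_i\in p_{t-1}(a)]$ as a martingale. However, the indicator can depend on $\epsilon_i$, even when the rule is deterministic. The following rule uses this freedom to hide bad rewards.

\begin{proposition}
There is a problem and a deterministic rule that satisfies every hypothesis of Theorem~\ref{thm:main} except tameness, and for which $\liminf_TR_T/T\ge1/8$ with positive probability.
\end{proposition}

\begin{proof}
Take $\cA=[0,1]$ and $f(a)=a/4$. The noise is an independent fair sign when $a<1/2$, and zero otherwise.

\emph{The rule.} Maintain a \emph{live set}, initially $[0,1/2)$. Whenever the samples in the live set have mean reward below $1/2$, remove from it all sample points with negative reward. The removed points form a \emph{batch}. Let $\cP_t$ be the common refinement of the dyadic intervals of length $2^{-k_t}$ and the partition of $\cA$ into the batches and the remainder. Uniform draws use Lebesgue measure on infinite leaves and counting measure on finite ones. Items 1 and 3 hold, and $\cP_t$ is a function of the observations.

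\emph{The number of leaves.} Number the draws from the live set by $j=1,2,\dots$. A batch can be formed only just after such a draw, so we may assume there are infinitely many. Let $u_j$ count the positive signs among the first $j$ draws. The draws are almost surely distinct, so those with positive sign are never removed. If a batch of size $v$ is formed after draw $j$, then $(u_j-v)/(u_j+v)<1/2$, that is, $v>u_j/3$. The strong law gives $u_j/j\to1/2$, so $v>j/7$ for large $j$. All $v$ points were drawn since the previous batch, which was therefore formed before draw $6j/7$. Hence, almost surely, there are $O(\log t)$ batches by time $t$, and $|\cP_t|=O(\log^2t)$.

\emph{The regret.} After each update, the live set either holds no samples or has mean reward at least $1/2$. It is a union of leaves, so some leaf has index at least $1/2$. A leaf inside $[1/2,1]$ played in a crowded round has index at most $1/4+o(1)$. Hence every late crowded round has $a_t<1/2$ and regret at least $1/8$. Lemma~\ref{lem:count} gives $\liminf_TR_T/T\ge1/8$ almost surely.

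So far item 2 holds almost surely. To make it hold on every path, allow at most $K+\log^2t$ batches by time $t$. For large $K$, this cap is never reached with probability close to $1$, and on that event the run is unchanged.
\end{proof}

\section{Conclusion}

The regret theorem for TreeUCB rests on two uses of nestedness. An old leaf is a union of current leaves, so averaging keeps the largest index high. A final leaf lies inside every earlier leaf it meets, so nearly all rounds are crowded. It remains only to know that crowded leaves have accurate indices. This holds for tame leaves that shrink uniformly, and it can fail without either condition. We do not claim that tameness is necessary, and we have not settled the case of oblique splits with unlimited precision.

\begin{thebibliography}{99}

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
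\emph{Machine Learning} 47 (2002), 235--256.

\bibitem{bendavid}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz.
Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem{hoo}
S.~Bubeck, R.~Munos, G.~Stoltz and C.~Szepesv\'ari.
$\mathcal{X}$-armed bandits.
\emph{Journal of Machine Learning Research} 12 (2011), 1655--1695.

\bibitem{bull}
A.~D.~Bull.
Adaptive-treed bandits.
\emph{Bernoulli} 21 (2015), 2289--2307.

\bibitem{cowan}
W.~Cowan and M.~N.~Katehakis.
Exploration--exploitation policies with almost sure, arbitrarily slow growing asymptotic regret.
\emph{Probability in the Engineering and Informational Sciences} 34 (2020).

\bibitem{fan}
L.~Fan and P.~W.~Glynn.
The typical behavior of bandit algorithms.
arXiv:2210.05660, 2022.

\bibitem{zoom}
R.~Kleinberg, A.~Slivkins and E.~Upfal.
Multi-armed bandits in metric spaces.
In \emph{STOC}, 2008.

\bibitem{salomon}
A.~Salomon, J.-Y.~Audibert and I.~El~Alaoui.
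Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem.
arXiv:1112.3827, 2011.

\bibitem{wager}
S.~Wager and G.~Walther.
Adaptive concentration of regression trees, with application to random forests.
arXiv:1503.06388, 2015.

\bibitem{wygr}
T.~Wang, W.~Ye, D.~Geng and C.~Rudin.
Towards practical Lipschitz bandits.
In \emph{ACM--IMS Foundations of Data Science Conference}, 2020, 129--138. arXiv:1901.09277.

\bibitem{wu}
C.~Wu, M.~Heidari, A.~Grama and W.~Szpankowski.
Expected worst case regret via stochastic sequential covering.
arXiv:2209.04417, 2022.

\end{thebibliography}

\end{document}
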